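\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{When Gradient Attacks Find the Minimal Adversarial Perturbation:
A Sharp Threshold for Wide Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\IEEEtitleabstractindextext{%
\begin{abstract}
The robustness of a Deep Neural Network (DNN) is usually measured by running a
gradient-based attack and reporting the size of the perturbation it finds.
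Bounds on the error of this measurement are available mainly close to the
classification boundary, where the network is almost linear. Farther away, it is
not known whether a better attack would find a much smaller perturbation, or
whether small perturbations exist that no gradient attack can find.

This paper answers both questions for wide ReLU networks with Gaussian weights,
at every depth $L$ up to the input dimension $n$. There is an explicit radius
$\sigma_L$, independent of $n$ and about $15.2/L$ times the input norm for large
$L$, that separates two regimes. Within distance $\sigma_L$ of the boundary, an
attack with $O(\varepsilon^{-6})$ gradient evaluations finds the minimal
adversarial perturbation up to a factor $1+\varepsilon$. Beyond it, every attack
with $o(n/\log n)$ adaptive evaluations loses a constant factor, which is
determined exactly. At depths slightly above $\sqrt n$, adversarial examples
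exist at relative distance $n^{-1/2+o(1)}$, but polynomially many evaluations do
not find one at any distance. The lower bounds use no complexity assumption.
\end{abstract}
\begin{IEEEkeywords}
Adversarial Robustness, Deep Neural Networks, First-Order Attacks, Query
Complexity, Spin Glasses
\end{IEEEkeywords}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{D}{eep} neural networks (DNNs) can be made to change their
prediction by very small changes of the input \cite{biggio,szegedy}. The natural
measure of robustness at an input $x$ is its distance $d(x)$ from the
classification boundary. Since this distance is hard to compute \cite{katz}, it
is replaced in practice by the size $t(x)$ of the perturbation found by a
gradient-based attack \cite{deepfool,carlini,madry,ddn,fab}.

This replacement is justified only if $t(x)$ is close to $d(x)$. Brau, Rossolini,
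Biondi and Buttazzo \cite{brau} proved that a root search along the gradient of a
smooth classifier satisfies
\begin{equation}\label{eq:goal}
 d(x)\le t(x)\le\rho\,d(x)\qquad\text{whenever } d(x)<\sigma ,
\end{equation}
for each $\rho>\sqrt2$ and some radius $\sigma>0$. They pointed out that $\sigma$
is hard to determine for a DNN, and they estimated it from data. Earlier, Madry
et al.\ \cite{madry} proposed to measure robustness against all
\emph{first-order adversaries}, which access a network through values and
gradients. They observed that much better perturbations might exist and yet be
hidden from all such adversaries.

Both works lead to the same question. \emph{What is the best ratio $\rho$ that
any gradient attack achieves on a deep network, and up to which radius $\sigma$
is it equal to one?}

\textbf{This paper.}
We answer this question for fully connected ReLU networks with Gaussian weights
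and polynomially large width. The depth $L$ may be as large as the input
dimension $n$. An arbitrary output bias sets the margin, so that inputs at every
distance from the boundary are covered. For $\|x\|=1$, the answer is given by an
explicit radius $\sigma_L$ that satisfies
\[
 \sigma_1=1,\qquad
 \lim_{L\to\infty}L\sigma_L=3\pi\sqrt{\frac{39+16\sqrt6}{30}}\approx15.2 .
\]
The network is not close to linear at this radius. Nevertheless,
Inequality~\eqref{eq:goal} holds there with $\rho$ arbitrarily close to one, and
this fails at every larger radius.

The results are the following.
\begin{itemize}
\item An attack whose number of queries is independent of $n$ and $L$ is
asymptotically optimal among all attacks with $o(n/\log n)$ adaptive queries
(Theorems~\ref{thm:attack} and~\ref{thm:barrier}). The lower bound is the main
technical contribution.
\item The attack finds the minimal perturbation up to a factor $1+\varepsilon$
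when $d(x)\le\sigma_L$. For $d(x)>\sigma_L$, the optimal ratio exceeds one and is
given by a formula (Theorem~\ref{thm:distance}).
\item Bias-free networks of depth proportional to $\sqrt n$ have three phases,
separated by explicit constants. The best attack is exact, loses a constant
factor, or finds nothing (Theorem~\ref{thm:phases}).
\item At slightly larger depth, every attack with polynomially many queries finds
nothing, although $d(x)\le n^{-1/2+o(1)}$ (Theorem~\ref{thm:poly}).
\end{itemize}

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:attack}
describes the model and the attack. Section~\ref{sec:theory} develops the error
analysis, which Section~\ref{sec:deep} applies to very deep networks.
Section~\ref{sec:conclusion} states the limitations and the open problems.

\section{Background and Related Works}\label{sec:background}

\subsection{Minimum adversarial perturbation problem}
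Let $f:\R^n\to\R$ be a binary classifier and let $l=\sgn f(x)$. The quantity of
interest is
\begin{equation}\tag{MP}\label{eq:mp}
 d(x)=\min\{\|\delta\|:\ l\,f(x+\delta)\le0\},
\end{equation}
where the norm is Euclidean. A \emph{first-order attack} is a randomized
algorithm that adaptively queries values and gradients of $f$ and then outputs a
point. Its running time is unrestricted. The methods of
\cite{deepfool,carlini,madry,ddn,fab,brau}, with or without restarts, are of this
kind.

\subsection{Verification and worst-case hardness}
Problem~\ref{eq:mp} is NP-hard \cite{katz}, and exact verification of worst-case
networks remains hard when noise is added to their parameters
\cite{soltanalian}. Convex relaxations give lower bounds on $d(x)$, which often
stay well below the values found by attacks \cite{salman,chiu}. Undetectable
backdoors \cite{goldwasser} show that small perturbations can be hidden
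deliberately. These results do not determine the error of an attack on a typical
network.

\subsection{Random networks}
One gradient step fools a random network of constant depth at relative distance
of order $n^{-1/2}$ \cite{daniely,bubeck,bartlett,montanariwu}, and lower bounds
on the distance appear in \cite{depalma}. At that scale the network is almost
linear. Bartlett, Bubeck and Cherapanamjeri \cite{bartlett} also showed that a
wide network of sufficiently large polynomial depth is almost constant, and asked
how the sensitivity decreases with the depth. The kernel used below was computed
in \cite{cho}, and its behavior at large depth was studied in \cite{hayou}.

\subsection{Optimization of spin glasses}
A rotation-invariant Gaussian function on a sphere is called a spherical spin
glass. Its maximum is given by a variational formula \cite{chensen,jagannath}.
Subag \cite{subag} introduced optimization by orthogonal increments for these
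functions. Message-passing versions were developed in
\cite{montanari,ams,sellke}, building on the iteration of Bolthausen
\cite{bolthausen}. Huang and Sellke \cite{huang} proved that the value reached by
these methods is optimal among algorithms that are $O(1)$-Lipschitz in the random
coefficients. This class includes gradient methods run for a bounded number of
steps. A bounded number of gradient steps is also analyzed in \cite{benning}.

\subsection{This work}
The quantity $A(r)$ below is the algorithmic threshold of \cite{sellke,huang} for
a suitable kernel, and the concavity criterion in Lemma~\ref{lem:var} comes from
\cite{chensen,subag,huang}. The attack adapts orthogonal increments to queries
that a network can answer, by averaging gradients over random inputs, as done for
other purposes in \cite{athalye}.

To the best of our knowledge, the lower bound for arbitrary adaptive algorithms
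with nearly $n$ gradient queries is new, also for spin glasses. It is
incomparable with that of \cite{huang}, since it restricts the access to the
function but requires no stability of the algorithm. Its proof does not use
overlap gaps. The radius $\sigma_L$, the optimal ratio, and the failure of all
first-order attacks on very deep networks also appear to be new.

\section{Boundary Distance via Orthogonal Steps}\label{sec:attack}

\subsection{The classifier and its kernel}
Consider $L$ hidden layers of width $m$, and set
\begin{gather*}
 h_0(y)=y,\qquad h_i(y)=(W_ih_{i-1}(y))^+,\\
 F(y)=v^Th_L(y),\qquad f(y)=F(y)+b\|y\| .
\end{gather*}
All weights are independent. The entries of $W_i$ are $N(0,2/m)$ and those of $v$
are $N(0,1)$, which is the usual Gaussian initialization up to a positive factor.
The sign of $f$ is the prediction of a network with normalized input and output
bias $b$. The choice $b=0$ gives the plain bias-free network.

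Fix a unit vector $x$. Since $f$ is positively homogeneous, $d(x)\le1$, and
attacks can be assumed to query and output unit vectors. The ray through a unit
vector $y$ has distance
\[
 r(y)=\big(1-((x^Ty)^+)^2\big)^{1/2}
\]
from $x$. Hence an output $y$ with $lf(y)\le0$ gives the estimate $t(x)=r(y)$.
Let $\CC_r$ be the cap of unit vectors with $x^Ty\ge\sqrt{1-r^2}$. For $r<1$,
\begin{equation}\label{eq:cap}
 d(x)\le r\iff\max_{y\in\CC_r}l\,(F(x)-F(y))\ge|f(x)| .
\end{equation}

At infinite width, the covariance of $F$ on the sphere is $\xi(y^Ty')$, where
$\xi$ is the $L$-fold composition of the function $\psi$ defined by
\[
 \psi(\cos\theta)=\big(\sin\theta+(\pi-\theta)\cos\theta\big)/\pi .
\]
Note that $\psi'(\cos\theta)=1-\theta/\pi$ and
$\psi''(q)=1/(\pi\sqrt{1-q^2})$. It follows that $\xi(q)=\sum_pa_pq^p$ with
$a_p\ge0$, that $\xi(1)=\xi'(1)=1$, and that $\xi$ is increasing on $[-1,1]$.
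Moreover, $\xi',\xi'',\xi'''$ are positive on $(0,1)$, and $\xi''(q)\to\infty$ as
$q\to1$.

The function $Q(q)=q-\xi'(q)/\xi''(q)$ has derivative
$\xi'\xi'''/(\xi'')^2>0$, is smaller than $q$, and tends to $1$ as $q\to1$. Hence,
for $0<r\le1$, there is a unique $\bar q\in(1-r^2,1)$ with $Q(\bar q)=1-r^2$.
Define $U$ on $[1-r^2,1]$, and the number $A(r)$, by
\begin{gather}
 U(1-r^2)=0,\qquad U'(q)=\xi''(\max\{q,\bar q\}),\nonumber\\
 A(r)=\int_{1-r^2}^1\sqrt{U'(q)}\,dq .\label{eq:A}
\end{gather}
The graph of $U$ follows a tangent of the convex function $\xi'$ up to $\bar q$,
and then follows $\xi'$. In particular, $U\le\xi'$ and $U(1)=1$.

\subsection{The attack}
Algorithm~\ref{alg} spends the budget $r$ in mutually orthogonal steps. Before
each step, it completes the current perturbation at random to the full budget and
averages the gradients over these completions. It then moves along the part of
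the average that is orthogonal to all directions used so far. The projection onto
the orthogonal complement of $V$ is denoted by $\Pi_{V^\perp}$.

\begin{algorithm}[t]
\KwIn{input $x$, label $l$, radius $r$, accuracy $\varepsilon\in(0,1)$}
\KwOut{a unit vector $y$ with $r(y)=r$}
$B=\lceil\varepsilon^{-4}\rceil$;\ $q=1-r^2$;\ $y=\sqrt q\,x$;\ $V=\mathrm{span}(x)$\;
\While{$q<1$}{
 draw orthonormal $\omega_1,\dots,\omega_B$ uniformly in $V^\perp$\;
 $\gamma=\frac1B\sum_{k}\nabla f(y+\sqrt{1-q}\,\omega_k)$\;
 add $\omega_1,\dots,\omega_B$ to $V$\;
 $\gamma=\Pi_{V^\perp}\gamma$;\ $e=-l\gamma/\|\gamma\|$\;
 $q'=\min\{1,\ U^{-1}(\xi'(q))+\varepsilon^2r^2\}$\;
 $y=y+\sqrt{q'-q}\,e$;\ $q=q'$;\ add $e$ to $V$\;
}
\Return $y$\;
\caption{Attack by orthogonal steps.}\label{alg}
\end{algorithm}

Since $U\le\xi'$, each iteration except the last increases $q$ by at least
$\varepsilon^2r^2$. There are therefore at most $\lceil\varepsilon^{-2}\rceil$
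iterations and $O(\varepsilon^{-6})$ queries.

\section{Bounding the Error of First-Order Attacks}\label{sec:theory}
This section compares two quantities. The first is the largest change of the
output that an attack can produce within radius $r$, which turns out to be
$\sqrt n\,A(r)$. The second is the largest change that exists within that radius.

\subsection{Preliminaries}
Limits are taken as $n\to\infty$, and \emph{whp} means with probability tending
to one. Fix any constant $\kappa\ge2$. The letters $c,C$ denote positive
constants that may depend on $\kappa$ and change from line to line.

\begin{ass}
The depth satisfies $1\le L\le n$. The depth, the input $x$ and the bias $b$ may
depend on $n$, but not on the weights.
\end{ass}
\begin{ass}
A query at a unit vector $y$ returns $f(y)$ and the component of $\nabla f(y)$
orthogonal to $y$. Each returned number has an independent $N(0,\nu^2)$ error,
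where $\nu=n^{-\kappa}$.
\end{ass}
\begin{ass}
The width satisfies $m\ge n^{C_0}$, for a sufficiently large $C_0=C_0(\kappa)$.
\end{ass}

The second assumption models finite precision. The radial derivative is omitted
because it equals $f(y)$. The derivative of the ReLU at $0$ is taken to be $0$.

We use Gaussian concentration and the inequalities of Dudley, Sudakov and
Sudakov--Fernique \cite{vershynin}. A random vector $Z\in\R^n$ has \emph{proxy}
$s^2$ if $\E e^{u^TZ}\le e^{s^2\|u\|^2/2}$ for all $u$. In that case \cite{hsu},
\begin{equation}\label{eq:subg}
 \Pr\big(\|Z\|>s(\sqrt n+\sqrt{2a})\big)\le e^{-a}\qquad(a>0).
\end{equation}
Deterministic conditional proxies add along a martingale. We also use the
following result.

\begin{thm}[Ground State \cite{chensen,jagannath}]\label{thm:gs}
Let $\zeta$ be a fixed polynomial with nonnegative coefficients, and let $X$ be
the centered Gaussian field on the unit sphere of $\R^n$ with covariance
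$\zeta(y^Ty')$. Then $n^{-1/2}\,\E\max X$ converges to
\[
 \inf_\varphi\ \frac12\Big[\zeta'(0)\varphi(0)+
 \int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)\Big],
\]
where $\varphi$ ranges over the continuous, positive, nonincreasing and concave
functions on $[0,1]$.
\end{thm}

In \cite{chensen}, $\varphi$ is written as a constant minus the integral of a
nonnegative nondecreasing function, and the linear term appears as an external
field of squared strength $\zeta'(0)$.

\begin{lem}[Kernel Decay]\label{lem:kernel}
For $0\le s\le1$ and integers $P\ge1$,
\[
 2^{-Ls}\le\xi'(1-s^2)\le\frac{C}{(1+Ls)^{5/2}},\qquad
 \sum_{p>P}pa_p\le\frac{2L}{\sqrt P}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

Let $P$ be a sufficiently large power of $n$, and let
$\chi(q)=\sum_{p\le P}a_pq^p$. Let $H$ be the centered Gaussian polynomial on
$\R^n$ with covariance $\chi(y^Ty')$.

On the unit ball, the increments of $H$ have standard deviation at most
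$P\|y-y'\|$, so that $\E\sup|H|\le CP\sqrt n$. A polynomial of degree $P$
satisfies $\sup\|\nabla H\|\le P^2\sup|H|$ on the ball \cite{kellogg}. Hence,
whp, $H$ and its first two derivatives are bounded by $n^C$ on the ball. We call
this the \emph{regularity} of $H$. It allows bounds to be extended from nets of
mesh $n^{-C}$.

\begin{lem}[Finite Width]\label{lem:width}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Whp, $h_L$ is $2$-Lipschitz and, for all unit $y,y'$,
\[|h_L(y)^Th_L(y')-\xi(y^Ty')|\le m^{-1/8}.\]
\item For any attack with at most $2n^\kappa$ queries, replacing $F$ by $H$
changes the joint law of queries and answers by $o(1)$ in total variation.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:width}.
\end{proof}

We count $x$ and the output $y$ as two additional queries. By part (ii), a bound
on $H(y)-H(x)$ that holds whp then gives the same bound on $F(y)-F(x)$, up to an
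error $4\nu\log n=o(1/n)$.

\subsection{Two variational problems}
Call $\varphi$ \emph{admissible} if it is continuous, positive and nonincreasing
on $[1-r^2,1]$. Set
\[
 \JJ_r(\varphi)=\frac12\Big[(\xi'\varphi)(1-r^2)+
 \int_{1-r^2}^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big].
\]
Let $S(r)$ be the infimum of $\JJ_r$ over the admissible functions that are also
\emph{concave}. Finally, define
\begin{gather}
 q_c=\inf\{q\in[0,1):\ (\xi'')^{-1/2}\text{ is concave on }[q,1)\},\nonumber\\
 \sigma_L=\min\big\{1,\sqrt{1-Q(q_c)}\big\}.\label{eq:sigma}
\end{gather}

\begin{lem}[Critical Radius]\label{lem:sigma}
For every $L$, the set defining $q_c$ is nonempty and $\sigma_L>0$. Moreover,
$\sigma_1=1$ and $L\sigma_L\to3\pi u_c$ as $L\to\infty$, where
$u_c^2=(39+16\sqrt6)/30$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:kernel}.
\end{proof}

\begin{lem}[Comparison of $A$ and $S$]\label{lem:var}
Let $0<r'<r\le1$.
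\begin{enumerate}[label=(\roman*)]
\item $A(r)$ is the infimum of $\JJ_r$ over all admissible functions, and
$A(r)\le S(r)\le r$.
\item $A(r)=S(r)$ if and only if $r\le\sigma_L$.
\item Both $A(r)-A(r')$ and $S(r)-S(r')$ are at least $2^{-Lr}(r-r')/4$.
\item $1-\xi(1-r^2)\le A(r)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\tilde U\le\xi'$ be absolutely continuous and nondecreasing, with
$\tilde U(1-r^2)=0$. Since $\varphi$ is nonincreasing, integration by parts gives
$\int\tilde U'\varphi\le(\xi'\varphi)(1-r^2)+\int\xi''\varphi$. Therefore
\begin{equation}\label{eq:dual}
 \JJ_r(\varphi)\ge\int\sqrt{\tilde U'}+
 \frac12\int\Big(\sqrt{\tilde U'\varphi}-\frac1{\sqrt\varphi}\Big)^2 .
\end{equation}
The choice $\tilde U=U$ gives $\JJ_r\ge A(r)$. Conversely, let
$\varphi_*=(U')^{-1/2}$, with $\varphi_*(1)=0$. This function is constant up to
$\bar q$, and $U(\bar q)=\xi'(\bar q)$, so $\JJ_r(\varphi_*)=A(r)$. For $\eta>0$,
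the function $\varphi_*+\eta$ is admissible and has value at most $A(r)+\eta$.
The constant function $r$ has value $r$.

(ii) Since $Q$ is increasing, $r\le\sigma_L$ is equivalent to $\bar q\ge q_c$,
that is, to the concavity of $\varphi_*$. If $\varphi_*$ is concave, so is
$\varphi_*+\eta$, and $S(r)=A(r)$. Conversely, suppose that $S(r)=A(r)$. By
\eqref{eq:dual}, a subsequence of a minimizing sequence of concave functions
converges to $\varphi_*$ almost everywhere. Being continuous, $\varphi_*$ is
concave.

(iii) It suffices to consider functions with $\JJ_r(\varphi)\le r$. These satisfy
$\varphi\le2r/\xi'(1-r^2)$. Restricting $\varphi$ to $[1-r'^2,1]$ does not
increase the sum of the two terms containing $\xi$. It lowers the remaining term
of $\JJ_r$ by at least $(r^2-r'^2)\xi'(1-r^2)/(4r)$. Now apply
Lemma~\ref{lem:kernel}.

(iv) On $[1-r^2,\bar q]$ we have $\xi'\le U(\bar q)$, and $U$ is linear there.
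Hence $\int\xi'\le2\int U$. Since $U'$ is nondecreasing,
$U(q)\le\sqrt{U'(q)}\int_{1-r^2}^q\sqrt{U'}$. Integrating gives
$2\int U\le A(r)^2$.
\end{proof}

\subsection{The optimal first-order attack}
The next lemma grants the attacker much more than its queries: the values and
gradients of $H$ on the whole subspace they span. Even so, adding a direction to
that subspace produces a fresh Gaussian increment of the gradient.

Let $e_0=x,e_1,\dots,e_T$ be random orthonormal vectors. Write
$V_s=\mathrm{span}(e_0,\dots,e_s)$ and $\Pi_s=\Pi_{V_s^\perp}$. Let $\FF_{-1}$ be
generated by the attacker's coins and the noise of the oracle. Let $\FF_s$ be
generated by $\FF_{s-1}$ and the restrictions of $H$ and $\nabla H$ to $V_s$.
Assume that each $e_s$ is $\FF_{s-1}$-measurable.

For a unit vector $\mathbf c=(c_0,\dots,c_T)$, put $y_s=\sum_{i\le s}c_ie_i$ and
$q_s=\sum_{i\le s}c_i^2$. Define $G_0=\Pi_0\nabla H(y_0)$, $R_0=H(y_0)-H(x)$ and
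$\Delta_0=\chi'(q_0)$. For $s\ge1$, define
\begin{align*}
 G_s&=\Pi_s\big(\nabla H(y_s)-\nabla H(y_{s-1})\big),\\
 R_s&=H(y_s)-H(y_{s-1})-c_se_s^T\nabla H(y_{s-1}),\\
 \Delta_s&=\chi'(q_s)-\chi'(q_{s-1}).
\end{align*}

\begin{lem}[Fresh Increments]\label{lem:fresh}
With $y=y_T$ and $R=\sum_sR_s$,
\begin{equation}\label{eq:decomp}
 \begin{aligned}
 H(y)-H(x)&=R+\sum_{s\ge1}c_se_s^T\nabla H(y_{s-1})\\
 &=R+\sum_{s\ge0}y^TG_s .
 \end{aligned}
\end{equation}
If $\mathbf c$ is deterministic, the law of $G_s$ given $\FF_{s-1}$ is
$N(0,\Delta_s\Pi_s)$, and $R$ has proxy
\[
 \Gamma(c_0):=\sum_{p\le P}a_p(1-c_0^p)^2+\chi(1)-\chi(c_0^2)\le5A(r(y))^2 .
\]
\end{lem}
\begin{proof}
The first equality telescopes. The second follows from
$e_s^T\nabla H(y_{s-1})=\sum_{i<s}e_s^TG_i$ and $G_i\perp V_i$.

In any fixed orthonormal basis,
\[
 H(y)=\sum_{|\beta|\le P}g_\beta\big(a_{|\beta|}|\beta|!/\beta!\big)^{1/2}y^\beta,
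\]
where $\beta$ is a multi-index and the $g_\beta$ are independent standard
Gaussians. For a subspace $V$, let $H^V$ collect the monomials of degree at least
two in the coordinates of $V^\perp$. This is an orthogonal projection of the
vector $(g_\beta)$. The difference $H-H^V$ carries the same information as the
restrictions of $H$ and $\nabla H$ to $V$.

We claim that, given $\FF_s$, the polynomial $H^{V_s}$ has the law it would have
for a deterministic $V_s$. This holds for $s=0$. Given $\FF_{s-1}$, the space
$V_s$ is fixed and $H^{V_s}$ is an orthogonal projection of $H^{V_{s-1}}$.
Passing to $\FF_s$ reveals only the complementary projection, which is
independent of it. The claim follows by induction.

For $s\ge1$, the monomials of degree at most one in $V_{s-1}^\perp$ cancel in
both $G_s$ and $R_s$. So these are linear functions of $H^{V_{s-1}}$, and their
conditional laws can be computed as for a deterministic basis. On $V_s$, the
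derivatives of $H$ along orthonormal directions of $V_s^\perp$ are independent
fields with covariance $\chi'(y^Ty')$. This gives the law of $G_s$.

The variable $R_s$ is an orthogonal projection of $H(y_s)-H(y_{s-1})$. It is
therefore a centered Gaussian of variance at most $\chi(q_s)-\chi(q_{s-1})$.
Adding the variance of $R_0$ gives the proxy $\Gamma(c_0)$. If $c_0\ge0$, then
$\Gamma(c_0)\le2(1-\xi(c_0^2))$. Otherwise $r(y)=1$ and
$\Gamma(c_0)\le5(1-\xi(0))$. Lemma~\ref{lem:var}(iv) completes the proof.
\end{proof}

\begin{thm}[Value of the Attack]\label{thm:attack}
Fix $\varepsilon\in(0,1)$, and let $r=r_n\in[1/n,1]$ be deterministic. Whp, the
output of Algorithm~\ref{alg} satisfies
\[
 l\,(F(x)-F(y))\ge\sqrt n\,\big(A(r)-5\varepsilon r\big).
\]
\end{thm}
\begin{proof}
It suffices to treat $H$ and each fixed $l\in\{-1,1\}$. Let $q^{(j)}$ and
$y^{(j)}$ be the values of $q$ and $y$ after $j$ iterations, for $0\le j\le K$.
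Then $K\le2\varepsilon^{-2}$. Put
\begin{gather*}
 \delta_j=q^{(j+1)}-q^{(j)},\qquad D_0=\xi'(q^{(0)}),\\
 D_j=\xi'(q^{(j)})-\xi'(q^{(j-1)})\quad(j\ge1).
\end{gather*}
List the vectors added to $V$, in order, as $e_1,e_2,\dots$. The queries and the
output have deterministic coordinates in this basis, so Lemma~\ref{lem:fresh}
applies to each of them.

Consider the iteration that starts at $y^{(j)}$, and let $\Pi$ be the projection
it uses. Write the projected average as $\gamma=\gamma_*+E$, where
$\gamma_*=\Pi\nabla H(y^{(j)})$. Up to the noise of the oracle, $E$ is the
projection of an average of $B$ successive fresh increments, each with proxy $1$.
By \eqref{eq:subg}, $\|E\|\le(1+o(1))\sqrt{n/B}$ whp.

Let $e_s$ be the last vector added before this iteration. The projection $\Pi$
depends only on $V_s$ and the coins, so it is $\FF_{s-1}$-measurable. Given
$\FF_{s-1}$, the vector $\gamma_*$ equals $\Pi G_s$ plus a fixed vector. It is
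thus Gaussian with covariance $(D_j-o(1))\Pi$, and
$\|\gamma_*\|\ge\sqrt n(\sqrt{D_j}-o(1))$ whp. The new direction $e$ satisfies
\[
 -l\,e^T\nabla H(y^{(j)})=\gamma^T\gamma_*/\|\gamma\|\ge\|\gamma_*\|-2\|E\| .
\]
We have $\sum_j\sqrt{\delta_j}\le r\sqrt K$ and $2\sqrt{K/B}<3\varepsilon$. Also,
$R=o(r\sqrt n)$ whp. Hence \eqref{eq:decomp} gives, whp,
\[
 \frac{l\,(H(x)-H(y))}{\sqrt n}\ge\sum_{j<K}\sqrt{\delta_jD_j}-3\varepsilon r-o(r).
\]

To bound the sum, let $p_0=1-r^2$, and let $p_j=q^{(j)}-\varepsilon^2r^2$ for
$j\ge1$. By the update rule, $U(p_{j+1})\le\xi'(q^{(j)})$, with equality for
$j<K-1$. So $\delta_j\ge p_{j+1}-p_j$ and $D_j\ge U(p_{j+1})-U(p_j)$. Two
applications of the Cauchy--Schwarz inequality give
\[
 \sum_{j<K}\sqrt{\delta_jD_j}\ge\int_{1-r^2}^{1-\varepsilon^2r^2}\sqrt{U'}
 \ge A(r)-\varepsilon r . \qedhere
\]
\end{proof}

No attack does better, for the following reason. The increment $G_s$ is
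orthogonal to $V_s$, so it can be exploited only by the part of the output that
lies outside $V_s$. That part has squared norm $1-q_s$. Large values of $q_s$
make more of the gradient visible, but leave less budget to use it.

\begin{thm}[First-Order Barrier]\label{thm:barrier}
Let an attack make fewer than $T<n$ queries and output a unit vector $y$. Whp,
\[
 |F(y)-F(x)|\le\big(\sqrt n+C\sqrt{T\log n}\big)A(r(y))+1/n ,
\]
where $A(0)=0$.
\end{thm}
\begin{proof}
Again we work with $H$. Apply the Gram--Schmidt procedure to $x$, the queries and
the output. Whenever a point lies in the current span, add an arbitrary new
direction. This yields vectors $e_0,\dots,e_T$ as in Lemma~\ref{lem:fresh}, with
$y\in V_T$. The coordinates of $y$ are random, so we need bounds that are uniform
in $\mathbf c$.

For fixed $\mathbf c$ and $w\in[0,1]^{T+1}$, the vector $\sum_sw_sG_s$ has proxy
$\sum_sw_s^2\Delta_s$. The pairs $(\mathbf c,w)$ admit a net of mesh $n^{-C}$ with
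$e^{O(T\log n)}$ points. Apply \eqref{eq:subg} and a union bound on this net, and
then use the regularity of $H$. Whp, for all $\mathbf c$ and $w$,
\begin{gather}
 \Big\|\sum_sw_sG_s\Big\|\le N\Big(\sum_sw_s^2\Delta_s\Big)^{1/2}+n^{-9},
 \label{eq:uniform}\\
 |R|\le C\sqrt{\Gamma(c_0)\,T\log n}+n^{-9},\label{eq:rem}
\end{gather}
where $N=\sqrt n+C\sqrt{T\log n}$.

Now let $\mathbf c$ be the coordinates of the output, and let $r=r(y)$. We may
assume $r>0$. Note that $q_0\ge1-r^2$. Clip the function $\varphi_*$ of
Lemma~\ref{lem:var} to the range $[n^{-3},n^3]$. The result $\varphi$ is
admissible and satisfies $\JJ_r(\varphi)\le A(r)+n^{-3}$. Put
$\varphi_s=\varphi(q_s)$ and
\[
 \lambda_0=\frac1{\varphi_0},\quad
 \lambda_i=\frac1{\varphi_i}-\frac1{\varphi_{i-1}}\ge0,\quad
 M_i=\sum_{s\ge i}\varphi_sG_s .
\]
Then $\sum_sG_s=\sum_i\lambda_iM_i$. Since $M_i\perp V_i$, we have
$|y^TM_i|\le\sqrt{1-q_i}\,\|M_i\|$. Apply \eqref{eq:uniform} to $n^{-3}M_i$, and
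use the arithmetic--geometric mean inequality and $\sum_i\lambda_i\le n^3$. Up to
an additive $n^{-3}$, the quantity $|\sum_sy^TG_s|$ is at most
\begin{multline*}
 \frac N2\sum_i\lambda_i\Big(1-q_i+\sum_{s\ge i}\varphi_s^2\Delta_s\Big)\\
 =\frac N2\Big(\sum_{s<T}\frac{q_{s+1}-q_s}{\varphi_s}+\sum_s\varphi_s\Delta_s\Big).
\end{multline*}
Since $\varphi$ is nonincreasing, the first sum on the right is at most
$\int1/\varphi$. The coefficients of $\chi$ are at most those of $\xi$, so the
second is at most $(\xi'\varphi)(1-r^2)+\int\xi''\varphi$. The whole expression
is therefore at most $N\JJ_r(\varphi)$. The theorem follows from
\eqref{eq:decomp}, \eqref{eq:rem} and the bound on $\Gamma$.
\end{proof}

The estimate by $N\JJ_r(\varphi)$ uses nothing specific to the ReLU. It holds for
every spherical spin glass of degree at most $n^C$, normalized so that
$\chi(1),\chi'(1)\le1$, and for exact answers.

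\subsection{Bounding the estimation error}
We now compute the true optimum. The substitution $q=1-r^2(1-t)$, together with
a rescaling of $\varphi$ by $r$, turns $\JJ_r/r$ into the functional of
Theorem~\ref{thm:gs} for
\begin{equation}\label{eq:zeta}
 \zeta(t)=\big(\xi(1-r^2+r^2t)-\xi(1-r^2)\big)/r^2 .
\end{equation}

Its infimum, with or without concavity, changes by at most $\sqrt\eta$ when
$\zeta'$ changes uniformly by at most $\eta$. Indeed, replacing $\varphi$ by
$\min\{\varphi,\eta^{-1/2}\}$ costs at most $\sqrt\eta/2$. For such a function,
integration by parts shows that the change of $\zeta'$ costs at most
$\sqrt\eta/2$. We refer to this fact as \emph{stability}.

\begin{lem}[True Optimum]\label{lem:opt}
Let $r=r_n\in[1/n,1]$ be deterministic, with $Lr$ bounded. Whp,
\[
 \max_{y\in\CC_r}l\,(F(x)-F(y))=\sqrt n\,\big(S(r)+o(r)\big).
\]
\end{lem}
\begin{proof}
Fix $l$, and condition on hidden layers that satisfy Lemma~\ref{lem:width}(i).
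Then $F$ is a centered Gaussian field, and $F(x)-F(y)$ has variance at most
$8r^2$ on $\CC_r$. By concentration and symmetry, it suffices to compute
$\E\max_{\CC_r}F$.

Let $X$ be the Gaussian field with covariance $\xi(y^Ty')$. The variances of the
increments of $F$ and $X$ differ by at most $4m^{-1/8}$. On an $m^{-2}$-net of
$\CC_r$, add independent $N(0,2m^{-1/8})$ variables to either field and apply
Sudakov--Fernique. Off the net, apply Dudley's inequality. The expected maxima
differ by at most $Cm^{-1/16}\sqrt{n\log m}=o(1/n)$.

Call the set where $x^Ty=\sqrt{1-r^2}$ the \emph{rim} of the cap. Write a point of
$\CC_r$ as $(\sqrt{1-\|z\|^2},z)$, with $\|z\|\le r$, and map it to
\[
 \big(\sqrt{1-r^2},\ z,\ \sqrt{r^2-\|z\|^2}\big).
\]
This map decreases no distance, and $\xi$ is increasing. By Sudakov--Fernique,
$\E\max_{\CC_r}X$ lies between the expected maxima on the rims in dimensions $n$
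and $n+1$.

On the rim, $X$ is a random constant plus $r$ times a field with the kernel
$\zeta$ of \eqref{eq:zeta}. Write $\zeta(t)=\sum_{p\ge1}b_pt^p$, so that
$b_p\ge0$ and $\sum pb_p=1$. By Lemma~\ref{lem:kernel},
\[
 \sum_{p>k}pb_p\le2\big(1-\zeta'(1-1/k)\big)\le2Lr/\sqrt k .
\]
Fix $\eta>0$. Truncate $\zeta$ and round its coefficients down. This gives a
polynomial $\tilde\zeta$, from a finite family independent of $n$, such that
$\zeta-\tilde\zeta$ has nonnegative coefficients and derivative at most $\eta$
at $1$. By Sudakov--Fernique, the discarded field has expected maximum at most
$\sqrt{n\eta}$. Apply Theorem~\ref{thm:gs} to $\tilde\zeta$, use stability, and
let $\eta\to0$.
\end{proof}

\begin{thm}[Sharp Distance Estimation]\label{thm:distance}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every fixed $\varepsilon\in(0,1)$, there is an attack with
$O(\varepsilon^{-6})$ queries such that, for all sequences $L$ and $b$, whp,
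\[
 d(x)\le\sigma_L\ \Longrightarrow\ d(x)\le t(x)\le(1+\varepsilon)\,d(x).
\]
\item Fix $L$ and $r\in(\sigma_L,1)$, and let $b=\sqrt n\,S(r)$. Then $d(x)\to r$
in probability. Consider attacks with $o(n/\log n)$ queries. If $S(r)>A(1)$, each
of them whp finds no adversarial unit vector. Otherwise, whp, any adversarial
output satisfies
\[
 \frac{t(x)}{d(x)}\ge\rho-o(1),\qquad\rho=\frac{A^{-1}(S(r))}{r}>1 .
\]
When $S(r)<A(1)$, Algorithm~\ref{alg} comes arbitrarily close to this ratio.
\end{enumerate}
\end{thm}
\begin{proof}
(i) It suffices to obtain the factor $(1+\varepsilon)^4$ for
$\varepsilon\le1/4$. By Lemma~\ref{lem:sigma}, $L\sigma_L$ is bounded. By
Lemma~\ref{lem:var}(iii), $A$ has slope at least an absolute constant $c$ on
$(0,\min\{1,4\sigma_L\}]$.

Let $\mu=|f(x)|/\sqrt n$. Put $r_*=A^{-1}(\mu)$, or $r_*=1$ if $\mu>A(1)$. Among
the integer powers of $1+\varepsilon$, let $r_+$ be the smallest one that is at
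least $(1+\varepsilon)r_*$. Let $r_-$ be the largest one that is at most
$r_*/(1+\varepsilon)$.

If $r_+>1$, the attack returns $t(x)=1$. Otherwise it runs Algorithm~\ref{alg}
with radius $r_+$ and accuracy $c\varepsilon/20$, and returns $t(x)=r_+$. The
noise in its measurement of $\mu$ is $o(\mu)$ whp and is absorbed by the slack
below.

Since $F(x)$ is asymptotically standard Gaussian, $|f(x)|/(1+|b|)$ is tight in
$(0,\infty)$. Moreover, $cr\le A(r)\le r$ in the range above. So, outside an
event of arbitrarily small probability, the radii used below belong to a
deterministic set of bounded size. Theorem~\ref{thm:attack} and
Lemma~\ref{lem:opt} hold for all of them at once.

Let $r'=\min\{r_-,\sigma_L\}$. By Lemma~\ref{lem:var}(ii),
$S(r')=A(r')\le\mu-c\varepsilon r'$. Lemma~\ref{lem:opt} and \eqref{eq:cap} give
$d(x)>r'$. If $d(x)\le\sigma_L$, this forces $r'=r_-$, and so
\[
 r_+\le(1+\varepsilon)^4d(x)\le4\sigma_L .
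\]
If $r_+>1$, the claim follows from $d(x)\le1$. Otherwise, by
Theorem~\ref{thm:attack}, the attack lowers $lf/\sqrt n$ by at least
\[
 A(r_+)-c\varepsilon r_+/4\ge\mu+c\varepsilon r_+/4 .
\]
Its output is therefore adversarial.

(ii) Here $|f(x)|/\sqrt n\to S(r)$. Since $S$ is strictly increasing,
Lemma~\ref{lem:opt} and \eqref{eq:cap} give $d(x)\to r$. By
Theorem~\ref{thm:barrier}, an adversarial output satisfies
$A(r(y))\ge S(r)-o(1)$. The function $A$ is continuous and strictly increasing,
and $S(r)>A(r)$ by Lemma~\ref{lem:var}(ii). This proves both negative statements.
The last statement follows from Theorem~\ref{thm:attack}.
\end{proof}

\subsection{Multi-class classifiers and trained components}
Consider a fixed number of classes with independent Gaussian output rows. Each
difference of two logits is, up to a factor, a classifier of the form above. As
in the closest-boundary strategy of \cite{brau}, $d(x)$ is the minimum of the
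distances for these differences. Running the attack on each of them extends
Theorem~\ref{thm:distance}(i).

At infinite width, training in the kernel regime adds to $F$ a function of the
inner products with the training inputs \cite{jacot}. For a fixed number of
training inputs, such a term does not reduce the radius within which the attack
is optimal.

\begin{cor}
Fix $L$, a radius $r\le\sigma_L$ and $\varepsilon>0$. Let $V_*\ni x$ be a known
deterministic subspace of fixed dimension. On the sphere, let
$f(y)=F(y)+\sqrt n\,g(\Pi_{V_*}y)$, where $g$ is differentiable and
$O(1)$-Lipschitz and may depend on the weights. Then an attack with $O(1)$ queries
whp minimizes $lf$ over $\CC_r$ up to $\varepsilon\sqrt n$.
\end{cor}
\begin{proof}
Take a finite $\eta$-net of $\Pi_{V_*}\CC_r$ whose points $p$ satisfy
$0<\|p\|<1$. The slice $\{\Pi_{V_*}y=p\}$ of the sphere lies in the cap with
center $p/\|p\|$ and radius $\sqrt{1-\|p\|^2}\le\sigma_L$. Run
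Algorithm~\ref{alg} for this cap, starting from $V=V_*$. It stays in the slice,
where $g$ is constant, and its projections remove the gradient of $g$. The proof
of Theorem~\ref{thm:attack} is unchanged. By Lemmas~\ref{lem:var}(ii)
and~\ref{lem:opt}, the output is optimal in the slice up to an arbitrarily small
multiple of $\sqrt n$.

Every point of $\CC_r$ is within $O(\sqrt\eta)$ of one of these slices. By
Dudley's inequality, $f$ varies by $O(\sqrt{n\eta\log(1/\eta)})$ at that scale.
Choose $\eta$ small and return the best output.
\end{proof}

\section{Very Deep Networks}\label{sec:deep}
In this section $b=0$, so the margin $|f(x)|$ is of order one. Since $\sigma_L$
decays like $1/L$, a typical input leaves the exact regime when $L$ is of order
$\sqrt n$. The following estimate shows that adversarial examples remain close.

\begin{lem}\label{lem:exist}
For deterministic $2\le u\le L$, whp,
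\[
 \max_{y\in\CC_{u/L}}l\,(F(x)-F(y))\ge c\sqrt{n\log u}\,/L .
\]
\end{lem}
\begin{proof}
By a volume argument, the cap contains at least $u^{n-1}$ points at mutual
distance at least $1/L$. Condition on the hidden layers. By
Lemmas~\ref{lem:kernel} and~\ref{lem:width}(i), the increments of $F$ between
these points have standard deviation at least $c/L$. Sudakov's inequality bounds
the expected maximum from below. Lemma~\ref{lem:kernel} also gives
$1-\xi(0)\le C/L^2$, so the maximum fluctuates by only $O(1/L)$.
\end{proof}

Define an increasing function $a(u)$ through the parameter $z>0$:
\begin{equation}\label{eq:a}
 u^2=\frac{5z^2+2z}6,\qquad
 a=\sqrt3\arctan\sqrt z-\frac{2\sqrt z}{\sqrt3\,(1+z)} .
\end{equation}
Let $\alpha_1=a(u_c)\approx0.994$ and
$\alpha_2=a(\infty)=\sqrt3\,\pi/2\approx2.721$.

\begin{thm}[Three Phases]\label{thm:phases}
Let $L/\sqrt n\to\lambda\in(0,\infty)$ and $\tau=3\pi/L$. Let
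$\alpha=|f(x)|/(\tau\sqrt n)$, which converges in law to
$\lambda|N(0,1)|/(3\pi)$. Then $\sqrt n\,d(x)$ is bounded in probability.
Moreover, the following hold whp for attacks with $o(n/\log n)$ queries.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<\alpha_1$, then $d(x)=(1+o(1))\,\tau a^{-1}(\alpha)$, and
Algorithm~\ref{alg} attains this distance up to any fixed factor $1+\varepsilon$.
\item If $\alpha_1<\alpha<\alpha_2$, then Algorithm~\ref{alg} attains
$\tau a^{-1}(\alpha)$ in the same sense, and no attack improves on it
asymptotically. The distance $d(x)$ is smaller by a factor tending to some
$\rho(\alpha)>1$.
\item If $\alpha>\alpha_2$, then each attack fails to find an adversarial unit
vector.
\end{enumerate}
\end{thm}
\begin{proof}
Let $r=\tau u$, with $u$ fixed. By \eqref{eq:limit} in
Appendix~\ref{app:kernel}, the kernel \eqref{eq:zeta} satisfies
\[
 \zeta'(t)\to\big(1+u\sqrt{2(1-t)}\big)^{-3}
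\]
uniformly in $t$. By stability, $A(\tau u)/\tau$ and $S(\tau u)/\tau$ converge to
continuous functions of $u$, given by the same variational problems for the
limiting kernel. The proof of Lemma~\ref{lem:var} applies to that kernel.

Use the variable $z$ with $1-q=\tau^2z^2/2$. In the limit, $\xi'=(1+z)^{-3}$ and
$\tau^2\xi''=3/(z(1+z)^4)$. The equation $Q(\bar q)=1-r^2$ becomes
$u^2=z^2/2+z(1+z)/3$. Hence \eqref{eq:A}, divided by $\tau$, becomes
\[
 \frac{\sqrt{z/3}}{1+z}+\sqrt3\int_0^z\frac{\sqrt w}{(1+w)^2}\,dw=a(u).
\]
Let $s(u)$ be the limit of $S(\tau u)/\tau$. It is strictly increasing. By
Lemmas~\ref{lem:opt} and~\ref{lem:exist}, it tends to infinity. By the concavity
criterion and \eqref{eq:concave}, $s(u)=a(u)$ exactly when $u\le u_c$.

Apply Lemma~\ref{lem:opt} on finer and finer finite grids of values of $u$. This
gives $d(x)=(1+o(1))\,\tau s^{-1}(\alpha)$. In the same way,
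Theorems~\ref{thm:attack} and~\ref{thm:barrier} give (i) and (ii), with
$\rho(\alpha)=a^{-1}(\alpha)/s^{-1}(\alpha)$.

For (iii), it suffices by Theorem~\ref{thm:barrier} to show that
$\limsup A(1)/\tau\le\alpha_2$. Let $U$ be the function associated with radius
$1$. Inequality~\eqref{eq:dual}, applied to $U-U(1-r^2)$, gives
$\int_{1-r^2}^1\sqrt{U'}\le A(r)$. For $w=2^jr<1$, the Cauchy--Schwarz inequality
and Lemma~\ref{lem:kernel} give
\[
 \int_{(1-4w^2)^+}^{1-w^2}\sqrt{U'}\le2w\sqrt{\xi'(1-w^2)}\le\frac CL(Lw)^{-1/4}.
\]
Summing over $j\ge0$ yields $A(1)\le A(\tau u)+C\tau u^{-1/4}$. Let
$n\to\infty$, and then $u\to\infty$.
\end{proof}

At slightly larger depth, the failure extends to polynomially many queries.

\begin{thm}[Hidden Adversarial Examples]\label{thm:poly}
Suppose that $n\log\log n=o(L^2)$ and $L^2=o(n\log n)$. Then, for every $\eta>0$,
$d(x)\le n^{-1/2+\eta}$ whp. Every attack with at most $n^\kappa$ queries whp
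outputs a unit vector with the same label as $x$.
\end{thm}
\begin{proof}
The first claim is Lemma~\ref{lem:exist} with $u=n^\eta$, for $\eta<1/2$.

For the second, let $P_0=\lfloor L^2/\log^4n\rfloor$. Split $H=H_0+H_1+H_2$ into
its constant term, the degrees from $1$ to $P_0$, and the higher degrees. We show
that $H_1$ and $H_2$ are $o(1)$ at all queries, including $x$ and the output. This
suffices, because $H_0$ is asymptotically standard Gaussian.

By Lemma~\ref{lem:kernel}, the variance of $H_1$ on the sphere is
\[
 \sum_{1\le p\le P_0}a_p\le2\int_0^{1-1/(2P_0)}\xi'
 \le\frac{CP_0^{1/4}}{L^{5/2}}\le\frac C{L^2\log n}.
\]
A union bound over a net and regularity give $\sup|H_1|\le C\sqrt n/L=o(1)$ whp.
Reveal $H_0$ and $H_1$ to the attacker, so that the answers become noisy
measurements of $H_2$.

Let $\theta=\log^3n/L$. Let $\Omega_j$ be the set of unit vectors that are within
angle $\theta$ of the $j$-th query or its opposite, but not of an earlier query
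or its opposite. This set is determined by the earlier answers, and every query
lies in some $\Omega_j$.

For $y\in\Omega_j$, the covariance of $H_2(y)$ with each earlier returned number
is at most $(\cos\theta)^{P_0}\le e^{-c\log^2n}$. The covariance matrix of these
numbers is at least $\nu^2I$, and whp they are all polynomially bounded. By the
Gaussian regression formula, the conditional mean of $H_2$ is uniformly $o(1)$ on
$\Omega_j$.

The conditionally centered field has standard deviation at most $C/L$, and its
increments have standard deviation at most $\|y-y'\|$. By Dudley's inequality,
the expected supremum of its absolute value on $\Omega_j$ is at most
\[
 C\int_0^{C/L}\sqrt{n\log(C\theta/w)}\,dw\le\frac{C\sqrt{n\log\log n}}L=o(1).
\]
The supremum exceeds its expectation by $\log n/L$ with probability at most
$e^{-c\log^2n}$. A union bound over $j$ concludes the proof.
\end{proof}

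\section{Conclusions}\label{sec:conclusion}
For wide random ReLU networks, the question of when a gradient attack finds the
minimal adversarial perturbation has an exact answer. It does so up to the radius
$\sigma_L$, with a number of queries independent of the dimension. Beyond that
radius, the error of the best attack is given by two one-dimensional variational
problems. At large depth, an ordinary random network can pass every first-order
test of polynomial size while having adversarial examples very close to the
input.

The results have three limitations. The weights are Gaussian, apart from a
low-dimensional trained component, and the width is a large power of $n$. The
guarantees hold with high probability over the weights and are not certificates
for a given network. The lower bounds concern finite-precision queries and do not
cover attacks that read the weights.

Two problems seem the most natural next steps. One is to find the analogue of
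$\sigma_L$ for networks of proportional width that learn features. The other is
to determine how many queries beyond $n/\log n$ are needed to exceed $A(r)$.

\appendices
\section{Estimates of the Kernel}\label{app:kernel}
Define $\Theta$ by $\cos\Theta(\theta)=\psi(\cos\theta)$. Since $\psi(q)\ge q$, we
have $\Theta(\theta)\le\theta$. The expansion
$\psi(\cos\theta)=1-\theta^2/2+\theta^3/(3\pi)+O(\theta^4)$ shows that $\Theta$
extends analytically near $0$, with
\[
 \Theta(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3).
\]
With $\theta_0=\theta$ and $\theta_{i+1}=\Theta(\theta_i)$, the chain rule gives
\begin{equation}\label{eq:product}
 \xi'(\cos\theta)=\prod_{i<L}(1-\theta_i/\pi).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:kernel}}
If $\cos\theta=1-s^2$, then $s\le\theta\le\pi s/2$. By \eqref{eq:product},
$\xi'(1-s^2)\ge(1-s/2)^L\ge2^{-Ls}$.

For $\theta$ below an absolute constant, $1/\Theta(\theta)\le1/\theta+2/(5\pi)$.
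Hence $\theta_i\ge(1/\theta+2i/(5\pi))^{-1}$, and
\[
 \sum_{i<L}\frac{\theta_i}\pi\ge\frac52\log\Big(1+\frac{2L\theta}{5\pi}\Big).
\]
This gives the upper bound for small angles. It extends to larger angles by the
monotonicity of $\xi'$.

Finally, $1-(1-1/P)^{p-1}\ge1/2$ for $p>P$. Therefore
\[
 \sum_{p>P}pa_p\le2\big(1-\xi'(1-1/P)\big)\le2L/\sqrt P .
\]

\subsection{Proof of Lemma~\ref{lem:sigma}}
For $L=1$, the function $(\xi'')^{-1/2}=\sqrt\pi(1-q^2)^{1/4}$ is concave. So
$q_c=0$ and $\sigma_1=1$.

For any $L$, set $\tau=3\pi/L$, $q=\cos(\tau z)$ and
$E_L(z)=\xi'(\cos\tau z)$. By \eqref{eq:product}, $E_L$ extends analytically
near $0$, with $E_L'(0)=-3$. Hence
\[
 (\tau^2\xi'')^{-1/2}=\Big(\frac{\sin\tau z}{-\tau E_L'(z)}\Big)^{1/2}
 =\sqrt z\,g_L(z),
\]
where $g_L$ is analytic and $g_L(0)=1/\sqrt3$. Differentiate twice with respect
to $(1-q)/\tau^2$, that is, apply $(\tau/\sin\tau z)\,\partial_z$ twice. The result
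has the form $z^{-7/2}k_L(z)$, where $k_L$ is analytic and
$k_L(0)=-\frac34g_L(0)<0$. Thus $(\xi'')^{-1/2}$ is concave near $q=1$, and
$\sigma_L>0$.

Now let $L\to\infty$. The numbers $z_i=\theta_i/\tau$ satisfy
$z_{i+1}=z_i-z_i^2/L+O(|z_i|^3/L^2)$. This is an Euler scheme for $\dot z=-z^2$.
By Gr\"onwall's inequality, $z_i=z/(1+zi/L)+O(1/L)$, uniformly for $z$ in compact
subsets of $\{\mathrm{Re}\,z>-1/2\}$. By \eqref{eq:product},
\begin{equation}\label{eq:limit}
 E_L(z)\to\exp\Big(-3\int_0^1\frac{z\,dt}{1+zt}\Big)=(1+z)^{-3}
\end{equation}
on the same sets. The functions are analytic, so their derivatives converge as
well. Consequently, near any bounded interval of $[0,\infty)$,
$g_L\to(1+z)^2/\sqrt3$ and
\begin{equation}\label{eq:concave}
 k_L(z)\to\frac{5z^2-6z-3}{4\sqrt3}.
\end{equation}
This limit is negative on $[0,z_c)$ and positive after
$z_c=(3+2\sqrt6)/5$. So the value of $z$ that corresponds to $q_c$ tends to
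$z_c$, and
\[
 \frac{1-Q(q_c)}{\tau^2}\to\frac{z_c^2}2+\frac{z_c(1+z_c)}3
 =\frac{39+16\sqrt6}{30}.
\]

\section{Proof of Lemma~\ref{lem:width}}\label{app:width}
Let $J_i(y)$ be the Jacobian of $h_i$, so that $h_i(y)=J_i(y)y$. Throughout,
$y$ and $y'$ are unit vectors, and $\eta=nm^{-1/4}$.

\subsection{Concentration in one layer}
The signs of $m$ linear forms on $\R^n$ produce at most $(m+1)^n$ activation
patterns. Hence $J_i$ takes at most $(m+1)^{ni}$ values.

Condition on the layers before $i$, and suppose that $\|J_{i-1}\|\le2$
everywhere. Fix two values $J,J'$ of $J_{i-1}$ and two coordinate vectors $u,u'$.
Let $w_k$ be the rows of $W_i$, and put $X_k=m(w_k^TJu)(w_k^TJ'u')$. For $y,y'$
with these Jacobians, the inner product of $J_i(y)u$ and $J_i(y')u'$ equals
\[
 \frac1m\sum_kX_k\,\mathbf1[w_k^TJy>0]\,\mathbf1[w_k^TJ'y'>0].
\]
Each $X_k$ is a product of two Gaussians of variance at most $8$. By Gaussian
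concentration of the $\ell_4$ norm, $\sum_kX_k^2\le Cm$ except with probability
$2e^{-c\sqrt m}$. The indicators take at most $(m+1)^{2n}$ patterns.

By symmetrization and Hoeffding's inequality, the average is within $m^{-1/4}$ of
its mean for all $y,y'$, except with probability $C(m+1)^{2n}e^{-c\sqrt m}$. Take
a union bound over $i,J,J',u,u'$, and extend by bilinearity. Whp, for all unit
$u,u'$, these inner products are within $\eta$ of their conditional means.

\subsection{Propagation through the layers}
For $y=y'$, the conditional mean is $u^TJ^TJu'$, by the symmetry $w\mapsto-w$.
Hence $\|J_i(y)^TJ_i(y)-I\|\le i\eta$. This closes the induction on
$\|J_i\|\le2$ and shows that $h_L$ is $2$-Lipschitz.

For $u=y$ and $u'=y'$, the conditional mean is $\|h\|\|h'\|\psi(\hat q)$. Here
$h=h_{i-1}(y)$, $h'=h_{i-1}(y')$, and $\hat q$ is the cosine of their angle. The
norms are $1+O(L\eta)$, and $\psi$ is $1$-Lipschitz. So the error grows by
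$O(L\eta)$ per layer, and
\[
 |h_L(y)^Th_L(y')-\xi(y^Ty')|\le CL^2\eta\le m^{-1/8}.
\]
This proves (i).

Next let $u\perp y$ and $u'=y'$. The component of $Ju$ along $h$ has norm
$O(L\eta)$. Gaussian integration by parts along the other component shows that
the conditional mean is $(Ju)^Th'\,\psi'(\hat q)+O(L\eta)$. The function $\psi'$
is bounded by $1$ and is $\frac12$-H\"older. Summing the errors over the layers
gives
\[
 \big|(J_L(y)u)^Th_L(y')-(u^Ty')\,\xi'(y^Ty')\big|\le\beta:=CL^2\sqrt\eta .
\]

It remains to treat two tangential derivatives at different points. Let
$\Phi(y)=(\sqrt{a_p}\,y^{\otimes p})_{p\ge0}$ be the feature map of $\xi$. For a
unit $u\perp y$ and $0<s<1$, put $y_s=y\cos s+u\sin s$. Then
\begin{multline*}
 \|\Phi(y_s)-\Phi(y)-s\,\partial_u\Phi(y)\|^2\\
 =2-2\xi(\cos s)+s^2-2s\sin s\;\xi'(\cos s)\le CLs^3 ,
\end{multline*}
because $2-2\xi(\cos s)\le s^2$ and $\xi'(\cos s)\ge1-Ls/\pi$.

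The same expression for $h_L$ involves only inner products that have already been
estimated. It is therefore at most $CLs^3+C\beta$. For both maps, replace one of
the two derivatives by its difference quotient, with $s=\beta^{1/4}$. The inner
products of tangential derivatives of $h_L$ and of $\Phi$ then differ by at most
$C\sqrt L\,\beta^{1/8}$.

Truncating $\Phi$ at degree $P$ changes each of these inner products by at most
$2L/\sqrt P$. Hence, given the hidden layers, all covariances of values and
tangential gradients of $F$ and $H$ agree up to some $\eta'$. By the choice of $P$
and $C_0$, $\eta'$ is smaller than any prescribed power of $1/n$.

\subsection{Comparison of the answers}
Fix the attacker's coins and subtract the known bias from the values. The answers
form a vector $\mathbf a\in\R^D$, with $D\le2n^\kappa(n+1)$, and they determine
the queries. By the chain rule, the density of $\mathbf a$ in either model is the
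centered Gaussian density whose covariance matrix is evaluated at those queries.

The two matrices are at least $\nu^2I$ and differ by at most $D\eta'$ in operator
norm. So the logarithm of the ratio of the densities has absolute value at most
\[
 D^2\eta'/\nu^2+D\eta'\|\mathbf a\|^2/\nu^4 .
\]
Values and unit tangential derivatives of $H$ have variance at most $1$. By a net
argument and regularity, they are all $O(\sqrt{n\log n})$ whp. Thus
$\|\mathbf a\|^2\le Dn^2$ whp for $H$. On this event, the ratio of the densities
is $1+o(1)$ when $\eta'$ is small enough. This proves (ii).

\end{document}
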